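\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\LL}{\mathbb L}
\newcommand{\U}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{The Range of Parametric Efficiency under a Semiparametric Density Ratio Model: Tails, Overlap and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The density ratio model (DRM) lets a small target sample borrow information from a large base sample. Zhang and Chen (2023) proved that the empirical likelihood estimators for the target population attain parametric efficiency when the ratio $n_0/n_1$ of the sample sizes diverges. Their populations, basis function and quantile level are fixed. In this article, all three may change with the sample sizes. We give an explicit overlap index whose convergence to zero is, under moment and growth conditions, necessary and sufficient for parametric efficiency. A version of the index decides the same question in the tails, including levels far beyond the range of the target sample. The empirical likelihood estimator of the distribution function is efficient when the dimension $d$ of the basis is $o(\sqrt{n_1})$, and it can fail when $d\asymp\sqrt{n_1}$. A bias-corrected estimator, computable in polynomial time, is efficient whenever $d=o(n_1)$, and no estimator can do so in general beyond this range. The efficiency results cover model parameters, distribution functions and quantiles, and need no moment condition on the base population.
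\end{abstract}

\section{Introduction}

Data on a population of interest are often scarce while data on a related population are plentiful. A new grade of lumber may have been tested a few hundred times and an older grade for decades, and the engineer needs a low quantile of the strength of the new grade. The density ratio model (DRM) of \citet{anderson} links the two distributions through
\begin{equation}\label{drm}
\mathrm dG_1(x)=\exp\{\theta^\top q(x)\}\,\mathrm dG_0(x).
\end{equation}
Here $q$ is a known basis function of dimension $d$, and $\theta$ and $G_0$ are unknown. Inference usually rests on the empirical likelihood (EL); see \citet{qinzhang}, \citet{zhang2000} and \citet{chenliu} for samples of comparable sizes $n_0$ and $n_1$.

\citet[Theorems 4.2--4.4]{zhangchen} showed that when $n_0/n_1\to\infty$, the EL estimators of $\theta$, of $G_1(t)$ and of a quantile of $G_1$ are as efficient as if $G_0$ were known. Everything except the sample sizes is fixed in their theory. It therefore does not say how large the base sample must be when the quantile is extreme, when the populations are far apart, or when the basis is rich.

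In this article, we answer these three questions in one theorem and its converses.
\begin{itemize}
\item \emph{Tails.} We find the exact condition for parametric efficiency on a tail $A$ of probability $p\to0$. For fixed $d$, the result allows any level with $\log(1/p)=o(\sqrt{n_1})$. In the normal and exponential examples of Section~\ref{sec:ex}, the condition reads $(n_0/n_1)G_0(A)\log^2(1/p)\to\infty$.
\item \emph{Overlap.} For the whole distribution function, $n_0/n_1\to\infty$ has to be replaced by the requirement that $\log(n_0/n_1)-\theta^\top q(X)\to\infty$ in $G_1$-probability. This is sufficient, and it is necessary near every sequence of continuous models under consideration.
\item \emph{Dimension.} Parametric efficiency for the whole distribution function is attainable in general exactly when $d=o(n_1)$. The EL estimator attains it for $d=o(\sqrt{n_1})$ and needs a bias correction beyond that.
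\end{itemize}

Several lines of work are related. The EL estimator of $\theta$ is a logistic regression estimator, whose behaviour with very unbalanced classes in fixed dimension was studied by \citet{owen} and \citet{wang}. \citet{fithian} model the tail of a small sample as an exponential tilt of the tail of a large one in order to estimate a mean. Our overlap condition is a relative of the importance sampling threshold of \citet{chatterjee}, and the condition $d^2=o(n)$ for exponential families goes back to \citet{portnoy}.

Our bias correction estimates a Taylor polynomial without bias. This idea underlies the higher-order influence functions of \citet{robins} and the estimators of \citet{koltchinskii}, who treat exponential families with a known base measure. \citet{chang} use expansions of growing order and reach $d=o(n)$, up to logarithmic factors, for precision matrices and linear regression. \citet{su} correct the leading bias of weighting estimators under a high-dimensional logistic model. We expand in the estimating function itself, which accommodates the unknown $G_0$, and we avoid logarithmic losses through a comparison with complex Gaussian variables.

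Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:para} describes the parametric benchmark. Section~\ref{sec:drm} contains the estimators and the efficiency theorems, and Section~\ref{sec:limits} contains the converses. Examples follow in Section~\ref{sec:ex} and a discussion in Section~\ref{sec:disc}. All proofs are in the Appendix.

\section{The research problem}\label{sec:problem}

We observe independent i.i.d.\ samples $x_{k1},\dots,x_{kn_k}$ from $G_k$, $k=0,1$, where \eqref{drm} holds with true value $\theta^*$ and $q^\top=(1,q_-^\top)$. The observations may be multivariate. Given a real-valued response $y(x)$, we write
\[
\one_t(x)=\one\{y(x)\le t\},\qquad G_1(t)=\E_1\one_t,\qquad \xi_u=\inf\{t:G_1(t)\ge u\},
\]
where $\E_k$ integrates over $x\sim G_k$ only. For scalar data, $y(x)=x$ gives lower tails and $y(x)=-x$ gives upper tails. All limits are taken as $n_1\to\infty$, and $n_0,d,q,y,G_0,G_1$ may all depend on $n_1$.

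We wish to estimate $G_1(t)$ for $t\le t_*$, where $t_*\in(-\infty,\infty]$ may also depend on $n_1$. Put
\[
A=\{x:y(x)\le t_*\},\qquad p=G_1(A)>0,\qquad \lambda=\log(e/p).
\]
The choice $t_*=\infty$ corresponds to the whole distribution function, and $p\to0$ corresponds to a tail. In a tail, the error must be measured on the much smaller scale of the parametric standard error there. The problem is to determine when ignorance of $G_0$ costs nothing on that scale.

\section{Efficiency under the parametric submodel}\label{sec:para}

When $G_0$ is known, \eqref{drm} is an exponential family. Let $\bar q$ be the mean of $q$ over the target sample, and define
\[
V=\E_1[qq^\top],\qquad \Delta=\bar q-\E_1q,\qquad \gamma_t=V^{-1}\E_1[\one_tq],\qquad \LL(t)=\gamma_t^\top\Delta .
\]
The efficient linear terms for $\theta$ and $G_1(t)$ in this family are $V^{-1}\Delta$ and $\LL(t)$. The covariance matrix of $\sqrt{n_1}V^{-1}\Delta$ is $V^{-1}-\mathrm{diag}(1,0,\dots,0)$, and the variance of $\sqrt{n_1}\LL(t)$ is
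\[
\sigma^2(t)=\gamma_t^\top V\gamma_t-G_1^2(t)
=\mathrm{Cov}_1[q_-,\one_t]^\top\,\mathrm{Var}_1^{-1}[q_-]\,\mathrm{Cov}_1[q_-,\one_t].
\]
These are the Cram\'er--Rao bounds used by \citet{zhangchen}. We measure errors on the scale
\[
\eps=s/\sqrt{n_1},\qquad s^2=\gamma_{t_*}^\top V\gamma_{t_*}=p^2+\sigma^2(t_*).
\]
For $t_*=\infty$ we have $s=1$. In a tail, $\eps$ has the order of the parametric standard error at $t_*$, provided that the standardized distance $\sigma(t_*)/p$ between $\E_1[q_-\mid A]$ and $\E_1q_-$ stays away from zero.

\begin{definition}
An estimator $T$ of $G_1$ is \emph{parametrically efficient up to $t_*$} if
\begin{equation}\label{eff}
\sup_{t\le t_*}|T(t)-G_1(t)-\LL(t)|=o_p(\eps).
\end{equation}
\end{definition}

\section{Efficiency under the DRM}\label{sec:drm}

\subsection{The EL estimators and their bias correction}

The maximum EL estimator (MELE) $\hat\theta$ maximizes the concave dual function
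\[
\ell_n(\theta)=\sum_j\theta^\top q(x_{1j})-\sum_{k,j}\log\big[n_0+n_1\exp\{\theta^\top q(x_{kj})\}\big],
\]
and the associated distribution estimator is
\[
\hat G_1(t)=\sum_{k,j}\frac{\exp\{\hat\theta^\top q(x_{kj})\}\,\one_t(x_{kj})}{n_0+n_1\exp\{\hat\theta^\top q(x_{kj})\}}.
\]

The corrected estimators are built in three steps. Let $J=\lceil\log n_1\rceil$ and $D=d+J$. Take integers $m$ with $D\lambda^2=o(m)$ and $m=o(n_1)$. Under Condition (ii) below, $m=\lceil\lambda\sqrt{Dn_1}\rceil$ will do.

\emph{Step 1: splitting.} From the target sample, form a pilot set of size $m$ and $J$ blocks of size $\lfloor(n_1-m)/J\rfloor$. From the base sample, form a pilot set and an evaluation set, each of size $\lfloor n_0/3\rfloor$, and $J$ blocks of size $\lfloor n_0/(3J)\rfloor$. All these sets are disjoint. Write $P_{kj}$ for the average over block $j$ of sample $k$, $P_k=J^{-1}\sum_jP_{kj}$, and $P_e$ for the average over the evaluation set.

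\emph{Step 2: pilot estimators.} Let $\theta^\circ$ be the MELE based on the two pilot sets, and put
\[
w^\circ=\exp(\theta^{\circ\top}q),\qquad \pi^\circ=\frac{n_1w^\circ}{n_0+n_1w^\circ},\qquad a=1-\pi^\circ .
\]
Let $V^\circ$ be $m^{-1}\sum qq^\top$, summed over the target pilot set. As long as some point in the sum has $q^\top(V^\circ)^{-1}q>2\sqrt{Dm}$, delete it and recompute $V^\circ$, keeping the divisor $m$. This trimming rule is borrowed from \citet{dunagan}. Let $W$ be the inverse of the final matrix. If $\theta^\circ$ or $W$ does not exist, the estimators are defined arbitrarily.

\emph{Step 3: correction.} Define the maps
\begin{equation}\label{Y}
Y_j(\delta)=\delta+W\big\{P_{1j}[aq]-P_{0j}[aw^\circ q\,e^{\delta^\top q}]\big\},\qquad j=1,\dots,J.
\end{equation}
Given the pilot data, they are i.i.d., and $\theta^*-\theta^\circ$ is a fixed point of their mean. For small $z=(z_1,\dots,z_J)$, let $\delta(z)$ be the solution near zero of $\delta=\sum_jz_jY_j(\delta)$. For analytic $\phi$, set
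\begin{equation}\label{U}
\U[\phi]=\sum_{S\subseteq\{1,\dots,J\}}\frac{(J-|S|)!}{J!}\Big(\prod_{j\in S}\frac{\partial}{\partial z_j}\Big)\phi(\delta(z))\Big|_{z=0}.
\end{equation}
With $\check u(x)=\U[\delta\mapsto e^{\delta^\top q(x)}]$, the corrected estimators are
\[
\check\theta=\theta^\circ+\U[\delta\mapsto\delta],\qquad
\check G_1(t)=P_1[\pi^\circ\one_t]+P_e[aw^\circ\check u\,\one_t].
\]

To evaluate \eqref{U}, treat every $z_j^2$ as zero. A power series then has $2^J$ coefficients, and a product costs $O(3^J)=O(n_1^{1.1})$ operations. Since $J$ fixed-point iterations give $\delta(z)$ exactly in this arithmetic, the correction takes time polynomial in $n_0$, $n_1$ and $d$.

\subsection{Estimation of $\theta$}

Let $w=\exp(\theta^{*\top}q)$ and $\pi=n_1w/(n_0+n_1w)$. Thus $\pi(x)$ is the share of the pooled data near $x$ that comes from the target sample. Our two overlap indices are
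\[
\kappa=\E_1\pi,\qquad \kappa_A=s^{-2}\,\E_1\big[\one_A\min(\pi,\sqrt{n_1}\,s)\big].
\]
We use the following conditions.
\begin{enumerate}
\item[(i)] $V$ is positive definite, and there is a constant $K\ge1$ such that, whenever $v^\top Vv=1$,
\[
\E_1\exp(|v^\top q|/K)\le2,\qquad \E_1\big[\exp\{p|v^\top q|/(Ks)\}\mid A\big]\le2 .
\]
\item[(ii)] $(d+\log n_1)\lambda^2=o(n_1)$.
\item[(iii)] $\kappa\to0$ and $\kappa_A\to0$.
\end{enumerate}
For the uncorrected estimators, (ii) is replaced by
\begin{enumerate}
\item[(ii$'$)] $d^2\lambda^2=o(n_1)$.
\end{enumerate}

When $t_*=\infty$, the two halves of (i) coincide, $\kappa_A=\kappa$, and (ii) is simply $d=o(n_1)$. The first half of (i) holds for a fixed model in which $q$ has a moment generating function near zero under $G_1$. It also holds in every dimension when $q^\top=(1,x^\top)$ and $G_1$ has a log-concave density. The second half says that, within the tail, the spread of $q$ is at most of the order of the standardized length $s/p$ of its mean. For a fixed model, $\kappa\to0$ is equivalent to $n_0/n_1\to\infty$. Hence the assumptions of \citet{zhangchen} imply (i), (ii), (ii$'$) and (iii) with $t_*=\infty$.

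We first record that the preliminary estimators are consistent.

\begin{lemma}\label{lem:pilot}
Assume the first half of (i), $d=o(n_1)$ and $\kappa\to0$. Then:
\begin{enumerate}
\item the MELE exists with probability tending to one, and $|V^{1/2}(\hat\theta-\theta^*)|=O_p(\sqrt{d/n_1})$;
\item if $D=o(m)$ and $m\le n_1$, then $V^{-1/2}V^\circ V^{-1/2}=I+o_p(1)$ in operator norm.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:theta}
Under Conditions (i)--(iii), for any sequence of vectors $v$ with $v^\top V^{-1}v=1$,
\[
v^\top(\check\theta-\theta^*)=v^\top V^{-1}\Delta+o_p(n_1^{-1/2}).
\]
The same holds for $\hat\theta$ under (i), (ii$'$) and (iii).
\end{theorem}

If only $\theta$ is of interest, one takes $t_*=\infty$ in this theorem.

\subsection{Distribution estimation}

The following is our main result.

\begin{theorem}\label{thm:dist}
Under Conditions (i)--(iii), $\check G_1$ is parametrically efficient up to $t_*$. In particular, for any sequence $t\le t_*$ with $\liminf\sigma(t)/s>0$,
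\[
\sqrt{n_1}\,\{\check G_1(t)-G_1(t)\}/\sigma(t)\overset{d}{\to}N(0,1).
\]
The same holds for $\hat G_1$ under (i), (ii$'$) and (iii).
\end{theorem}

The theorem allows $n_1p\to0$, in which case the target sample typically has no observation in $A$.

\subsection{Quantile estimation}

Let $\check\xi_u=\inf\{t:\check G_1(t)\ge u\}$ and $\hat\xi_u=\inf\{t:\hat G_1(t)\ge u\}$. The first definition does not require $\check G_1$ to be monotone.

\begin{theorem}\label{thm:quan}
Let $u=cp$ for a fixed $c\in(0,1)$. Suppose that there are numbers $g_1(\xi_u)>0$ such that
\begin{equation}\label{smooth}
G_1\{\xi_u+z\eps/g_1(\xi_u)\}=u+z\eps+o(\eps)\quad\text{for every fixed } z\in\mathbb R .
\end{equation}
Under Conditions (i)--(iii),
\[
g_1(\xi_u)(\check\xi_u-\xi_u)=-\LL(\xi_u)+o_p(\eps).
\]
If also $\liminf\sigma(\xi_u)/s>0$, then $\sqrt{n_1}\,g_1(\xi_u)(\check\xi_u-\xi_u)/\sigma(\xi_u)\overset{d}{\to}N(0,1)$. The same holds for $\hat\xi_u$ under (i), (ii$'$) and (iii).
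\end{theorem}

For a fixed model and $t_*=\infty$, \eqref{smooth} holds when $G_1$ has a positive derivative $g_1(\xi_u)$ at $\xi_u$. Theorems 4.2--4.4 of \citet{zhangchen} are therefore special cases of the three theorems above.

\section{The limits of parametric efficiency}\label{sec:limits}

An estimator can always be tuned to one given sequence of models, so a converse must involve at least two. The next theorem shows that two are enough, and that one of them can be prescribed.

\begin{theorem}\label{thm:overlap}
Consider a sequence of models that satisfies (i) and one of the following:
\begin{enumerate}
\item[(a)] $t_*=\infty$ and $t\mapsto G_1(t)$ is continuous;
\item[(b)] $p\to0$ and $\lambda=o(\sqrt{n_1})$.
\end{enumerate}
If $\kappa_A\not\to0$, there is a second sequence of DRMs such that no estimator is parametrically efficient up to $t_*$ along both. The second sequence has the same $n_0,n_1,q,y,t_*$. Its densities are within a factor of two of the original ones, and it satisfies (i) with a larger constant.
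\end{theorem}

The two conditions on the dimension cannot be relaxed either.

\begin{theorem}\label{thm:dim}
Let $t_*=\infty$, and let $n_0$ and $d$ be given sequences with $n_0/n_1\to\infty$. There are a basis $q$ of dimension $d$ and a base distribution $G_0$ with the following properties.
\begin{enumerate}
\item If $d/n_1\not\to0$, every estimator fails \eqref{eff} along some sequence $G_1$ that satisfies \eqref{drm}, (i) and (iii). This remains so when $G_0$ is known.
\item If $d\asymp\sqrt{n_1}$ and $G_1=G_0$, then (i)--(iii) hold but $\hat G_1$ fails \eqref{eff}.
\end{enumerate}
\end{theorem}

\section{Efficiency for normal and exponential populations}\label{sec:ex}

The tail condition can often be expressed through $n_0G_0(A)$, the expected number of base observations in the tail.

\begin{cor}\label{cor}
Assume (i), $p\to0$ and $\lambda=o(\sqrt{n_1})$. If $\E_1[w\one_A]=O\{p^2/G_0(A)\}$, then
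\[
\kappa_A\to0\iff \frac{n_0G_0(A)}{n_1}\,\frac{s^2}{p^2}\to\infty .
\]
In particular, let $A$ be an upper tail with $p\to0$ and $\lambda=o(\sqrt{n_1})$ in either of the following fixed models: exponential populations with means $\mu_1<2\mu_0$ and $q=(1,x)^\top$, or normal populations with variances $\sigma_1^2<2\sigma_0^2$ and $q=(1,x,x^2)^\top$. Then (i) and (ii$'$) hold, and (iii) is equivalent to
\[
(n_0/n_1)\,G_0(A)\log^2(1/p)\to\infty .
\]
\end{cor}

For exponential populations, $G_0(A)=p^{\mu_1/\mu_0}$. If $n_0=n_1^2$ and $\mu_0=3\mu_1$, the ordinary EL estimator is therefore parametrically efficient at the level $p=n_1^{-3}$, which is below the reciprocal of the pooled sample size.

The index also agrees with the simulations of \citet[Tables 3 and 4]{zhangchen}. At the 99\% quantile with $n_1=1000$ and $n_0=10n_1$, their two exponential designs have $\kappa_A\approx0.41$ and $0.08$. The variances they report exceed the parametric ones by 35\% and 9\%.

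To illustrate poor overlap, take $G_0=N(0,I)$, $G_1=N(\mu,I)$, $q^\top=(1,x^\top)$ and $t_*=\infty$. Under $G_1$, $\log w$ is $N(|\mu|^2/2,|\mu|^2)$. Hence $\kappa\to0$ exactly when
\[
\frac{\log(n_0/n_1)-|\mu|^2/2}{1+|\mu|}\to\infty .
\]
On the logarithmic scale, the required ratio of sample sizes is $e^{|\mu|^2/2}$. This is the square root of the second moment $\E_0w^2$ of the weights.

\section{Conclusions and discussion}\label{sec:disc}

Parametric efficiency under the DRM extends to remote tails, to populations that drift apart, and to bases of dimension $o(n_1)$. It depends on the target sample being a negligible share of the pooled data in the region that matters for the estimand, and $\kappa_A$ states how small that share must be.

Some questions remain. The dimension conditions are shown to be sharp only in the worst case and for $t_*=\infty$; we do not claim that their logarithmic factors are optimal in the tails. Condition (i) excludes growing local bases such as splines. We give no rate for the remainder in Theorem~\ref{thm:quan}, and we have not studied the corrected estimator numerically.

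\appendix
\section{Appendix}

All estimators are equivariant under linear changes of basis, so after a Gram--Schmidt transformation we assume $V=I$. The letters $c,C$ denote positive constants that do not depend on $n_1$, and statements are meant for large $n_1$. Matrix norms are operator norms. We use symmetrization, the contraction inequality, Dudley's entropy bound and Gaussian concentration in their standard forms \citep{ledoux}.

\subsection{Preliminary results}

Write $\|\cdot\|_k$ and $\|\cdot\|_{A,k}$ for the $L^k$ norms under $G_1$ and $G_1(\cdot\mid A)$. The $\psi_1$ norm of $\Xi$ is the least $\eta$ with $\E_1e^{|\Xi|/\eta}\le2$. For $0\le g\le1$, Jensen's inequality under $g\,\mathrm dG_1/\E_1g$ and (i) give
\begin{equation}\label{entropy}
|\E_1[gq]|\le K\,\E_1g\,\log(2/\E_1g).
\end{equation}
Thus $\nu=s/p=|\E_1[q\mid A]|$ lies in $[1,K\lambda]$, and $\eps/p\to0$ whenever $\lambda=o(\sqrt{n_1})$. Bessel's inequality gives $s^2\le p$. For fixed $k$ and $v,\delta\in\mathbb C^d$ with $|\delta|=o(1/\lambda)$, (i) yields
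\begin{equation}\label{mom}
\|v^\top q\|_k\le C|v|,\qquad \|v^\top q\|_{A,k}\le C\nu|v|,\qquad
\|e^{|\delta^\top q|}\|_k+\|e^{|\delta^\top q|}\|_{A,k}\le C .
\end{equation}
By Minkowski's inequality for the moments of $|q|^2$, the $\psi_1$ norm of $|q|$ is at most $C\sqrt d$. Given $A$, it is at most $C\nu\sqrt d$.

Let $\Q h=n_1^{-1}\sum_{k,j}\pi(x_{kj})h(x_{kj})$. The identity
\begin{equation}\label{pool}
n_0\E_0[\pi h]+n_1\E_1[\pi h]=n_1\E_1h
\end{equation}
shows that $\Q h$ has mean $\E_1h$ and variance at most $\E_1[\pi h^2]/n_1$. Also, $\kappa=\E_0[w\pi]\ge n_1/(n_0+n_1)$ by convexity in $w$, so $\kappa\to0$ forces $n_0/n_1\to\infty$.

\begin{lemma}\label{lem:max}
(a) If $P_N$ is the empirical measure of $N$ i.i.d.\ draws from $P$, then $\E\sup_t|(P_N-P)[h\one_t]|^2\le16Ph^2/N$. Consequently, $\E\sup_t|(\Q-\E_1)[h\one_t]|^2\le32\,\E_1[\pi h^2]/n_1$.

(b) Let $\psi$ be a random element of $L^1(G_1)$ such that $\E|\E_1[f\psi]|^2\le b^2\|f\|_{A,4/3}^2$ for all bounded $f$ vanishing outside $A$. Then $\Psi(t)=\E_1[\one_t\psi]$ satisfies $\E\sup_{t\le t_*}|\Psi(t)|^2\le Cb^2$. Moreover, $\E\sup|\Psi(t)-\Psi(t')|^2\le Cb^2\eta^{1/2}$, the supremum being over $t,t'\le t_*$ with $|G_1(t)-G_1(t')|\le\eta p$.
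\end{lemma}

\begin{proof}
For (a), symmetrize, order the observations by $y$, and apply Doob's inequality. Then use \eqref{pool}.

For (b), let $U$ be the randomized probability integral transform of $y(X)$ under $G_1(\cdot\mid A)$. Put $h_r(x)=\one_A(x)P(U\le r\mid X=x)$. The process $r\mapsto\E_1[h_r\psi]$ is continuous on $[0,1]$, vanishes at $0$, and equals $\Psi(t)$ at $r=G_1(t)/p$. Its increments have second moment at most $b^2|r-r'|^{3/2}$. The largest dyadic increment of length $2^{-l}$ thus has $L^2$ norm at most $b2^{-l/4}$. Summing over $l$ proves both claims.
\end{proof}

Now assume (i), (iii) and $\lambda=o(\sqrt{n_1})$. Let $A'=A\cap\{\pi\le\sqrt{n_1}s\}$ and $f_t=\one_t\one_{A'}$. By the definition of $\kappa_A$,
\begin{equation}\label{trunc}
\E_1[\pi\one_{A'}]\le\kappa_As^2,\qquad G_1(A\setminus A')\le\kappa_A\eps .
\end{equation}
Since $s^2\le p$ and $\eps=o(p)$, we have $\E_1[\pi\mid A]\to0$. Hence $\|\pi\|_k$ and $\|\pi\|_{A,k}$ tend to zero for each fixed $k$. If $\Xi$ has $\psi_1$ norm at most $\eta=o(1/\lambda)$, then H\"older's inequality and $s\ge p$ give
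\begin{equation}\label{holder}
\E_1[\pi\one_{A'}e^{|\Xi|}]\le2^\eta(\kappa_As^2)^{1-\eta}=o(s^2).
\end{equation}

By \eqref{pool} and \eqref{trunc}, the expected number of observations in $A\setminus A'$ is $n_1\E_1[\one_{A\setminus A'}/\pi]\le\kappa_A$. With probability tending to one there are none. Further, Lemma~\ref{lem:max}(b) applies to $\psi=\one_{A\setminus A'}q^\top\Delta$ with $b=C\eps\{G_1(A\setminus A')/p\}^{1/8}=o(\eps)$. Both distribution estimators are weighted sums over the observations. For either of them, \eqref{eff} therefore follows from
\begin{equation}\label{goal}
\sup_t\big|T[f_t]-\E_1f_t-\E_1[f_tq]^\top\Delta\big|=o_p(\eps),
\end{equation}
where $T[f]$ is the estimator with $\one_t$ replaced by $f$.

\subsection{Proof of Lemma~\ref{lem:pilot}}

\emph{Part 1.} Let $b_\pi(r)=\log(1-\pi+\pi e^r)$. Since $b_\pi''(r)\ge\pi(1-\pi)e^{-|r|}$, we have
\[
b_\pi(r)-\pi r\ge\pi(1-\pi)\min(r^2,1)/3 .
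\]
By (i), there is a constant $M$ such that $\E_1\min\{(v^\top q)^2,M^2\}\ge3/4$ for all unit $v$. For such $v$ and $0<r\le1/M$,
\begin{equation}\label{conc}
\frac{\ell_n(\theta^*+rv)-\ell_n(\theta^*)}{n_1}\le r|\bar q-\Q q|-\frac{r^2}3\,\Q\big[(1-\pi)\min\{(v^\top q)^2,M^2\}\big].
\end{equation}
The last $\Q$-average has mean at least $3/4-M^2\kappa$. Each of its summands is a $2M$-Lipschitz function of $\pi v^\top q$ that vanishes at zero. By symmetrization and contraction, its largest deviation over $v$ has expectation at most $C(\E_1[\pi|q|^2]/n_1)^{1/2}\le C\sqrt{d/n_1}$. It thus exceeds $1/2$ for all $v$ with probability tending to one.

Also, $\E|\bar q-\Q q|^2\le4d/n_1$. For $r=B\sqrt{d/n_1}$ with $B$ fixed, \eqref{conc} is therefore negative for all $v$ with probability at least $1-C/B^2-o(1)$. On this event the vectors $q(x_{kj})$ span $\mathbb R^d$. So $\ell_n$ is strictly concave, and its maximizer lies within $r$ of $\theta^*$.

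\emph{Part 2.} We use the following form of Theorem 1 of \citet{adamczak}. Let $Z_1,\dots,Z_m$ be independent vectors in $\mathbb R^D$, $D\le m$, whose unit linear forms have $\psi_1$ norm at most $K$. Suppose that $|Z_i|^2\le\tau$ for some $\tau\ge\tau_0=\sqrt{Dm}$. Then, with probability at least $1-2e^{-c\sqrt D}$,
\[
\Big\|m^{-1}\sum_i(Z_iZ_i^\top-\E Z_iZ_i^\top)\Big\|\le CK^2\tau/m .
\]

Let $S(\tau)$ be the pilot average of $qq^\top\one\{|q|^2\le\tau\}$. With probability tending to one, all pilot points have $|q|^2\le Cd\log^2m$. Only $O(\log\log m)$ of the levels $\tau=2^l\tau_0$ are then relevant. Apply the quoted bound at these levels, padding $q$ with zeros, and recall that $D\ge\log n_1$. Note that $\E S(\tau)\preceq I$, and that $\E S(\tau_0)=I+o(1)$ because $G_1(|q|^2>\tau_0)\le d/\tau_0\to0$. We obtain, with probability tending to one,
\[
S(\tau_0)\succeq(1-o(1))I,\qquad \|S(\tau)\|\le1+C\tau/m\quad\text{for all }\tau\ge\tau_0 .
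\]
By induction over the deletions, no point with $|q|^2\le\tau_0$ is deleted, so $V^\circ\succeq S(\tau_0)$. Every retained point has $|q|^2\le2\tau_0\|V^\circ\|$. Hence $\|V^\circ\|\le1+C\|V^\circ\|\tau_0/m$, which gives $\|V^\circ\|\le1+o(1)$. \qed

\subsection{The effect of the bias correction}

Assume (i)--(iii). Choose $R$ with $\sqrt{D/m}=o(R)$ and $R=o(1/\lambda)$, and let $\delta^*=\theta^*-\theta^\circ$. The overlap index of the pilot samples is at most $\kappa$, so Lemma~\ref{lem:pilot} applies to them. There is thus an event of probability tending to one on which $|\delta^*|=o(R)$ and $W=I+o(1)$, with deterministic bounds. In this subsection we condition on pilot data in that event. All bounds are uniform over it.

Let $\rho=w^\circ/w=\exp(-\delta^{*\top}q)$. Since $\pi^\circ\le\pi\max(1,\rho)$, both $\pi^\circ$ and $\rho-1$ tend to zero in $\|\cdot\|_k$ and $\|\cdot\|_{A,k}$ for each fixed $k$. From $aw^\circ=(n_0/n_1)\pi^\circ$ we get
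\begin{equation}\label{change}
\E_0[aw^\circ h]=\E_1[a\rho h],\qquad n_0^{-1}\E_0|aw^\circ h|^2\le n_1^{-1}\E_1[\pi^\circ\rho|h|^2].
\end{equation}
Let $e_J(r)=\sum_{k\le J}r^k/k!$. For complex $r$,
\begin{equation}\label{eJ}
|e_J(r)|,\ |e_J'(r)|\le e^{|r|},\qquad |e^r-e_J(r)|\le e^{-J}e^{e|r|}\le e^{3|r|}/n_1 .
\end{equation}
Formula \eqref{U} involves only Taylor coefficients of order at most $J$. We may therefore replace the exponential by $e_J$ in \eqref{Y} and in the definition of $\check u$, and we do so. Put $\Delta'=(P_1-\E_1)q$.

\begin{lemma}\label{lem:key}
Let $\phi$ be a nonrandom polynomial on $\mathbb C^d$ with values in a complex Hilbert space. Suppose that $\|\phi(\delta)-\phi(0)\|\le MR$ for $|\delta|\le R$.
\begin{enumerate}
\item[(a)] $\E\|\U[\phi]-\phi(0)\|^2\le CM^2R^2$.
\item[(b)] If $\phi$ is scalar, then $\E|\U[\phi]-\phi(\delta^*)-\nabla\phi(0)^\top\Delta'|^2\le o(1)M^2/n_1$, uniformly in $\phi$.
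\end{enumerate}
\end{lemma}

\begin{proof}
Since $\U$ reproduces constants, assume $\phi(0)=0$. Let $\mathcal P$ be the finite-dimensional space of polynomial maps $F:\mathbb C^d\to\mathbb C^d$ of degree at most $J$, with norm $\|F\|=\sup_{|\delta|\le R}|F(\delta)|$. The $Y_j$ are i.i.d.\ in $\mathcal P$, with real square-integrable coefficients. Let $\mu$ be their mean and $\bar Y$ their average.

\emph{Step 1: the mean is small.} By \eqref{change},
\[
\mu(\delta)=\delta+W\E_1[aq\{1-\rho e_J(\delta^\top q)\}].
\]
For $|\delta|\le R$, \eqref{mom} gives $\|1-\rho e_J(\delta^\top q)+\delta^\top q\|_2\le C(|\delta^*|+R^2)$. Moreover, $W\E_1[aqq^\top]=I+o(1)$. Using Bessel's inequality, and then \eqref{eJ}, we find
\begin{equation}\label{mu}
\|\mu\|=o(R),\qquad|\mu(\delta^*)-\delta^*|\le C/n_1 .
\end{equation}

\emph{Step 2: the bias.} If $\|F\|<R/4$, Cauchy's inequality shows that $F$ is a $1/2$-contraction of the ball $|\delta|\le R/2$ into itself. Its fixed point $\delta_F$ is the uniform limit of the iterates started at zero, so it is holomorphic in $F$. By \eqref{mu}, $|\delta_\mu-\delta^*|\le C/n_1$.

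Expand $\phi(\delta_F)=\sum_{k\ge1}\Phi_k(F^k)$, where $\Phi_k$ is symmetric and $k$-linear and $F^k$ stands for $k$ copies of $F$. Cauchy's inequality gives $\|\Phi_k(F^k)\|\le MR(4\|F\|/R)^k$. The polynomial $\Phi(F)=\sum_{k\le J}\Phi_k(F^k)$ is therefore bounded by $MR$ on $\|F\|\le R/8$. Since $4\|\mu\|/R\le1/e$ and $\phi$ is $2M$-Lipschitz on $|\delta|\le R/2$,
\begin{equation}\label{bias}
\|\Phi(\mu)-\phi(\delta^*)\|\le CM/n_1 .
\end{equation}

\emph{Step 3: an orthogonal decomposition.} For $|S|=k$, the derivative in \eqref{U} equals $k!\,\Phi_k((Y_j)_{j\in S})$. Write $\Phi(\mu+F)=\Phi(\mu)+\sum_{k=1}^JB_k(F^k)$ with $B_k$ symmetric and $k$-linear. Substituting $Y_j=\mu+(Y_j-\mu)$ gives the Hoeffding decomposition
\[
\U[\phi]=\Phi(\mu)+\sum_{k=1}^JU_k,\qquad U_k=\binom Jk^{-1}\sum_{|S|=k}B_k\big((Y_j-\mu)_{j\in S}\big).
\]
Terms with different $S$ are orthogonal. Since $\Phi(\mu+F)$ is bounded by $MR$ on $\|F\|\le R/16$, Cauchy's inequality in two variables gives
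\begin{equation}\label{cauchy}
k\|B_k(F^{k-1},F')\|\le MR(32/R)^k\|F\|^{k-1}\|F'\| .
\end{equation}

\emph{Step 4: a Gaussian comparison.} Write $Y_1-\mu=\sum_i\zeta_iF_i$, a finite sum with nonrandom $F_i\in\mathcal P$ and real orthonormal variables $\zeta_i$. Let $Z=J^{-1/2}\sum_i\omega_iF_i$, where the $\omega_i$ are independent circular complex Gaussian variables with $\E|\omega_i|^2=1$. Let $Z'$ be an independent copy of $Z$, and put $H_k=\sum_{i_1,\dots,i_k}\|B_k(F_{i_1},\dots,F_{i_k})\|^2$. Orthogonality and Wick's formula give
\begin{gather*}
\E\|U_k\|^2=\binom Jk^{-1}H_k,\\
\E\|B_k(Z^{k-1},Z')\|^2=J^{-1}\sum_i\E\|B_k(Z^{k-1},F_i)\|^2=J^{-k}(k-1)!\,H_k .
\end{gather*}
The last equality is the isometry of \citet{bargmann}. Since $J!/(J-k)!\ge(J/e)^k$,
\begin{equation}\label{compare}
\E\|U_k\|^2\le e^kk\,\E\|B_k(Z^{k-1},Z')\|^2 .
\end{equation}

For every complex linear functional $\chi$ on $\mathcal P$ we have $\E|\chi(Z)|^2=\E|\chi(\bar Y-\mu)|^2$. Consider $\chi_{v,\delta}(F)=v^\top F(\delta)$ with $|v|\le1$ and $|\delta|\le R$. By \eqref{mom}, \eqref{change} and \eqref{eJ},
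\[
\E|\chi_{v,\delta}(Z)|^2\le\frac C{n_1},\qquad
\E|(\chi_{v,\delta}-\chi_{v',\delta'})(Z)|^2\le\frac C{n_1}\big(|v-v'|^2+|\delta-\delta'|^2\big).
\]
These functionals define the norm of $\mathcal P$, so their closed convex hull is the dual unit ball. Therefore
\begin{equation}\label{weak}
\E|\chi(Z)|^2=\E|\chi(\bar Y-\mu)|^2\le C\|\chi\|^2/n_1\quad\text{for all }\chi .
\end{equation}
The indices $(v,\delta)$ range over a bounded subset of $\mathbb R^{4d}$, so Dudley's bound gives $\E\|Z\|\le C\sqrt{d/n_1}$. Gaussian concentration then gives, for $k\le J$,
\begin{equation}\label{strong}
\E\|Z\|^{2k}\le\{C(d+k)/n_1\}^k\le(CD/n_1)^k .
\end{equation}

\emph{Step 5: conclusion.} Let $\beta=D/(n_1R^2)$, which tends to zero. By \eqref{cauchy}, \eqref{compare} and \eqref{strong}, $\E\|U_k\|^2\le M^2R^2(C\beta)^k$. Together with $\|\Phi(\mu)\|\le MR$, this proves (a).

If $\phi$ is scalar, we first apply \eqref{weak} to $Z'$, given $Z$. This yields the stronger bound $\E|U_k|^2\le CM^2n_1^{-1}(C\beta)^{k-1}$, whose sum over $k\ge2$ is $o(M^2/n_1)$.

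It remains to treat $U_1=\Phi'(\mu)(\bar Y-\mu)$. On $\|F\|\le R/16$ we have $\|\Phi'(F)\|\le16M$. The Schwarz lemma gives $\|\Phi'(\mu)-\Phi'(0)\|\le CM\|\mu\|/R=o(M)$. By \eqref{weak}, we may replace $\Phi'(\mu)$ by $\Phi'(0)$, which is the functional $F\mapsto\nabla\phi(0)^\top F(0)$. Here $|\nabla\phi(0)|\le M$, and
\[
\bar Y(0)-\mu(0)-\Delta'=(P_1-\E_1)[(aW-I)q]-(P_0-\E_0)[aw^\circ Wq].
\]
By \eqref{change} and $\|\pi^\circ\|_4\to0$, this vector has variance $o(1/n_1)$ uniformly over unit directions. Combining these bounds with \eqref{bias} proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:theta}}

\emph{The corrected estimator.} Apply Lemma~\ref{lem:key}(b) to $\phi(\delta)=v^\top\delta$. The blocks contain $(1-o(1))n_1$ target observations, so, unconditionally,
\begin{equation}\label{DD}
\sup_{|v|=1}\E|v^\top(\Delta'-\Delta)|^2=o(1/n_1).
\end{equation}
The expansion follows.

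\emph{The MELE.} By (ii$'$), we can choose $r$ with $d/n_1=o(r^2)$ and $r^2\lambda\sqrt{n_1}\to0$. Then $r\sqrt d\,\lambda\to0$, so $\Omega=e^{r|q|}$ is bounded in $\|\cdot\|_k$ and $\|\cdot\|_{A,k}$ for each fixed $k$. Let $\hat\delta=\hat\theta-\theta^*$. The event $\mathcal E=\{|\hat\delta|\le r\}$ has probability tending to one. We have $\hat G_1[h]=n_1^{-1}\sum_{k,j}(b_\pi'(\hat\delta^\top q)h)(x_{kj})$ and $|b_\pi'''(z)|\le\pi e^{|z|}$. So, on $\mathcal E$,
\begin{equation}\label{taylor}
\big|\hat G_1[h]-\Q h-\hat\delta^\top\Q[(1-\pi)qh]\big|\le r^2\big\|\Q[|h|\Omega qq^\top]\big\| .
\end{equation}

Take $h=v^\top q$ with $|v|=1$. The score equation says that $\hat G_1[h]=v^\top\bar q$. The matrix in \eqref{taylor} has a mean of bounded norm. Its deviation from the mean has expected squared Frobenius norm at most $\E_1[h^2\Omega^2|q|^4]/n_1\le Cd^2/n_1$. Furthermore,
\[
\E|(\Q-\E_1)h|^2=o(1/n_1),\qquad \E|(\Q-\E_1)[(1-\pi)qh]|^2\le Cd/n_1\le Cr^2 .
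\]
Let $H=\E_1[(1-\pi)qq^\top]$. Since $r^4=o(1/n_1)$, we conclude that $\E[\one_{\mathcal E}|v^\top(H\hat\delta-\Delta)|^2]=o(1/n_1)$ uniformly in $v$. As $H=I+o(1)$,
\begin{equation}\label{mele}
\sup_{|v|=1}\E\big[\one_{\mathcal E}|v^\top(\hat\delta-\Delta)|^2\big]=o(1/n_1),
\end{equation}
which gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:dist}}

By (i), the standardized summands of $\LL(t)$ have bounded third moments. Asymptotic normality thus follows from \eqref{eff} and Lyapunov's theorem, and it suffices to prove \eqref{goal}.

\emph{The corrected estimator.} Condition on the pilot data as above. By \eqref{change},
\begin{equation}\label{dec}
\check G_1[f_t]-\E_1f_t=(P_1-\E_1)[\pi^\circ f_t]+(P_e-\E_0)[aw^\circ\check uf_t]+\E_1[a(\rho\check u-1)f_t].
\end{equation}
The first term is $o_p(\eps)$ uniformly in $t$ by Lemma~\ref{lem:max}(a), because $\E_1[\pi^\circ\one_{A'}]=o(s^2)$ by \eqref{holder}.

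The evaluation set is independent of $\check u$. By Lemma~\ref{lem:max}(a) and \eqref{change}, the expected squared supremum of the second term is at most $Cn_1^{-1}\E\,\E_1[\pi^\circ\rho\one_{A'}\check u^2]$. Regard $\delta\mapsto e_J(\delta^\top q)$ as a polynomial with values in $L^2(\pi^\circ\rho\one_{A'}\mathrm dG_1)$. By \eqref{holder}, its squared norm is $o(s^2)$ uniformly on $|\delta|\le R$. Lemma~\ref{lem:key}(a) shows that the second term is uniformly $o_p(\eps)$.

For the third term, let $f$ be bounded and vanish outside $A'$, and put $\phi(\delta)=\E_1[a\rho f\,e_J(\delta^\top q)]$. By linearity, $\U[\phi]=\E_1[a\rho f\check u]$. H\"older's inequality given $A$ and \eqref{mom} show that Lemma~\ref{lem:key} applies with $M=Cs\|f\|_{A,4/3}$. In the same way, using \eqref{eJ} and $\|a\rho-1\|_{A,8}\to0$,
\[
|\phi(\delta^*)-\E_1[af]|\le CM/n_1,\qquad|\nabla\phi(0)-\E_1[fq]|=o(M).
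\]
By Lemma~\ref{lem:key}(b), the function $\psi=\one_{A'}\{a(\rho\check u-1)-q^\top\Delta'\}$ satisfies the hypothesis of Lemma~\ref{lem:max}(b) with $b=o(\eps)$. The third term of \eqref{dec} is therefore $\E_1[f_tq]^\top\Delta'+o_p(\eps)$, uniformly in $t$. Finally, \eqref{DD} and Lemma~\ref{lem:max}(b), applied unconditionally to $\one_{A'}q^\top(\Delta'-\Delta)$, let us replace $\Delta'$ by $\Delta$.

\emph{The MELE.} Use \eqref{taylor} with $h=f_t$. Its right side is at most $r^2\|\Q[\one_{A'}\Omega qq^\top]\|$. The mean of this matrix contributes at most $Cr^2p\nu^2\le Cr^2s\lambda=o(\eps)$. The deviation contributes a term with second moment at most
\[
\E_1[\pi\one_{A'}\Omega^2r^4|q|^4]/n_1\le C\,\E_1[\pi\one_{A'}\Omega^3]/n_1=o(\eps^2),
\]
by \eqref{holder}. Next, Lemma~\ref{lem:max}(a), applied to each coordinate, and \eqref{holder} give
\[
\sup_t|(\Q-\E_1)f_t|+r\sup_t|(\Q-\E_1)[(1-\pi)qf_t]|=o_p(\eps).
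\]
Hence $\hat G_1[f_t]-\E_1f_t=\E_1[(1-\pi)f_tq]^\top\hat\delta+o_p(\eps)$ uniformly in $t$. By \eqref{mele}, \eqref{mom} and $\|\pi\|_{A,8}\to0$, Lemma~\ref{lem:max}(b) applies with $b=o(\eps)$ to
\[
\psi=\one_{\mathcal E}\one_{A'}\{(1-\pi)q^\top(\hat\delta-\Delta)-\pi q^\top\Delta\}.
\]
This proves \eqref{goal}. \qed

\subsection{Proof of Theorem~\ref{thm:quan}}

We adapt the inversion argument of \citet{ghosh}. Let $T$ be either estimator. Lemma~\ref{lem:max}(b) applies to $\psi=q^\top\Delta$ with $b=C\eps$. In particular, $\sup_{t\le t_*}|\LL(t)|=O_p(\eps)$. Choose $\eta\to0$ with $\eta p/\eps\to\infty$. For fixed $z$, let $t_z=\xi_u+z\eps/g_1(\xi_u)$, which is eventually below $t_*$ by \eqref{smooth}.

Consider $t\le t_z$. If $G_1(t)<u-\eta p$, then $T(t)\le u-\eta p+O_p(\eps)$ uniformly. For the remaining $t$, \eqref{eff} and the modulus bound give $T(t)=G_1(t)+\LL(\xi_u)+o_p(\eps)$ uniformly. Therefore
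\[
\sup_{t\le t_z}T(t)=u+z\eps+\LL(\xi_u)+o_p(\eps).
\]
The estimated quantile is at most $t_z$ if this supremum exceeds $u$, and at least $t_z$ if it is below $u$. Since $\LL(\xi_u)/\eps$ is tight, applying this on an arbitrarily fine and wide finite grid of values $z$ proves the expansion. Normality follows as before. \qed

\subsection{Proof of Theorem~\ref{thm:overlap}}

Pass to a subsequence on which $\kappa_A\ge c>0$, and leave the other models unchanged. In case (b), let $B=A$. In case (a), cut the range of $y$ into $N$ intervals of probability $1/N$. Let $B$ be the event corresponding to one of them with $\E_1[\pi\one_B]\ge c/N$. In both cases put
\[
g=\one_B\min(\pi,\sqrt{n_1}s),\qquad\gamma=\E_1[\one_Bq].
\]
Then $|\gamma|\le s$, and $\E_1g\ge c's^2$ with $c'=c/N$ in case (a) and $c'=c$ in case (b).

By \eqref{entropy}, the ratio $|\gamma|\,|\E_1[gq]|/\E_1g$ is at most $K^2N^{-1}\log(2N)\log(2N/c)$ in case (a). It is at most $Cp\lambda^2=o(1)$ in case (b). Fixing $N$ large, we have in both cases
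\begin{equation}\label{gap}
\E_1[g(\one_B-\gamma^\top q)]\ge\E_1g/2 .
\end{equation}

Let $h=c'\eps g/\E_1g$, so that $\E_1h=c'\eps$ and $0\le h\le\min\{1,\pi/(\sqrt{n_1}s)\}$. Define
\[
\mathrm dG_k'=\frac{1+h}{1+\E_kh}\,\mathrm dG_k,\qquad k=0,1,
\]
and mark the quantities of this model with primes. The new pair satisfies \eqref{drm} with only the intercept changed. We have $V'=I+o(1)$, and \eqref{entropy} gives $|\E_1[hq]|\le C\lambda\eps=o(s)$. Hence $p'/p\to1$, $s'/s\to1$, and $\gamma'=(V')^{-1}\E_1'[\one_Bq]$ satisfies $|\gamma'-\gamma|=o(s)$. The density ratios lie in $[1/2,2]$, also conditionally on $A$, so (i) holds with a larger constant.

By \eqref{pool},
\[
n_0\E_0h^2+n_1\E_1h^2=n_1\E_1[h^2/\pi]\le\sqrt{n_1}\,\E_1h/s=c' .
\]
The likelihood ratio of the full data thus has second moment at most $e^{c'}$. By the Cauchy--Schwarz inequality, events of vanishing probability under the original model have vanishing probability under the new one.

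Suppose that an estimator satisfies \eqref{eff} under both models. Since $G_1(t)+\LL(t)=\gamma_t^\top\bar q$, the mass it assigns to $B$ is then both $\gamma^\top\bar q+o_p(\eps)$ and $\gamma'^\top\bar q+o_p(\eps)$ under the new model. But under that model $(\gamma'-\gamma)^\top\bar q$ has standard deviation $o(\eps)$. By \eqref{gap}, its mean is
\[
\E_1'[\one_B-\gamma^\top q]=\frac{\E_1[h(\one_B-\gamma^\top q)]}{1+\E_1h}\ge c'\eps/3 .
\]
This is a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:dim}}

Let $G_0$ be uniform on $(0,1)$ and $y(x)=x$. Let $r_j$ be the Rademacher functions, and let $q_-$ have the $d'=d-1$ entries $\sqrt2\,\one\{x\le1/2\}r_j(2x)$. When $G_1=G_0$, we have $V=I$, the unit linear forms in $q$ are uniformly sub-Gaussian, and $\LL(1/2)=0$.

\emph{Part 1.} We use the mixture method for quadratic functionals \citep{ingster}. Pass to a subsequence with $d'\ge cn_1$. Define $\tau>0$ by $d'\tau^2=n_1^{-1/2}$, and put $b=(\cosh\tau)^{d'}$. For $\zeta\in\{-1,1\}^{d'}$, let $G_\zeta$ have density
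\[
w_\zeta=2\exp(\tau\zeta^\top q_-/\sqrt2)/(1+b).
\]
Then $G_\zeta(1/2)=b/(1+b)=1/2+(1+o(1))/(8\sqrt{n_1})$, and
\[
\E_0[w_\zeta w_{\zeta'}]=\frac{2\{1+b^2\prod_j(1+\zeta_j\zeta_j'\tanh^2\tau)\}}{(1+b)^2}\le(1+C/n_1)\exp(\tau^2|\zeta^\top\zeta'|).
\]
In particular, $\E_0(w_\zeta-1)^2\to0$ uniformly in $\zeta$. By the Cauchy--Schwarz inequality, the models $G_1=G_\zeta$ satisfy $V=I+o(1)$, (i) and $\sigma(1/2)\to0$, all uniformly. They also satisfy $\kappa\le(n_1/n_0)\E_0w_\zeta^2\to0$.

Suppose that $T$ satisfies \eqref{eff} under $G_1=G_0$ and along every sequence $G_1=G_\zeta$. Then $\sqrt{n_1}\{T(1/2)-1/2\}$ tends in probability to $0$ under the first model. It tends to $1/8$ uniformly in $\zeta$, and hence under the uniform mixture over $\zeta$. With $\zeta,\zeta'$ independent and uniform, the likelihood ratio of the mixture has second moment at most
\[
C\,\E\exp(n_1\tau^2|\zeta^\top\zeta'|)\le2C\exp(n_1^2\tau^4d'/2)=2C\exp\{n_1/(2d')\}=O(1).
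\]
So the limit under the mixture must also be $0$, a contradiction.

\emph{Part 2.} Here $\pi=n_1/(n_0+n_1)\to0$ is constant, and $\Q$ is the pooled empirical measure. Second-moment calculations give
\[
\Q[qq^\top]=I+o_p(1),\qquad|\Q q_-|^2=o_p(d/n_1),\qquad|\bar q_-|^2=(1+o_p(1))d/n_1 .
\]
For the last relation, note that the diagonal terms of $n_1^2|\bar q_-|^2$ sum to $(1+o_p(1))n_1d$, while the others have a sum with mean zero and variance at most $2n_1^2d$.

By Lemma~\ref{lem:pilot}, $|\hat\theta|\le C\sqrt{d/n_1}$ with probability at least $3/4$. We work on this event. Since $|q|^2\le2d$, the values $\hat\theta^\top q(x)$ lie in a fixed bounded interval. On that interval, the first two derivatives of $\varphi(z)=e^z/(1-\pi+\pi e^z)$ lie between positive constants.

The score equation is $\Q[q\{\varphi(\hat\theta^\top q)-1\}]=\bar q-\Q q$. Outside an event of vanishing probability, it implies $|\hat\theta|^2\ge cd/n_1$. With $\hat\theta^\top=(\hat\alpha,\hat\beta^\top)$, its first coordinate gives
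\[
0\ge(1-\pi)(\hat\alpha+\hat\beta^\top\Q q_-)+c|\hat\theta|^2 .
\]
Hence $\hat\alpha\le-cd/n_1$. Because $q_-$ vanishes for $x>1/2$,
\[
1-\hat G_1(1/2)=\Q[\one\{x>1/2\}]\,\varphi(\hat\alpha)\le\{1/2+o_p(n_1^{-1/2})\}(1-cd/n_1).
\]
Thus $\hat G_1(1/2)-1/2\ge c/\sqrt{n_1}$ with probability at least $1/2$, although $\LL(1/2)=0$. \qed

\subsection{Proof of Corollary~\ref{cor}}

Since $\pi\le n_1w/n_0$, the hypothesis gives $\kappa_A\le Cn_1/\{n_0G_0(A)\nu^2\}$. Conversely, the part of $A$ on which $w<p/\{2G_0(A)\}$ has $G_1$-probability at most $p/2$. Therefore
\[
\kappa_A\ge c\min\Big\{\frac{n_1}{n_0G_0(A)\nu^2},\ \frac1{p\nu^2},\ \frac{\sqrt{n_1}}\nu\Big\}.
\]
The last two entries diverge because $\nu\le K\lambda$. This proves the equivalence.

In the examples, standardize $G_1$ and write $A=[\xi,\infty)$. In the exponential case, $X-\xi$ is standard exponential given $A$, and $\nu^2=1+\xi^2$. In the normal case, $(X^2-\xi^2)/2$ is stochastically smaller than a standard exponential variable given $A$, and $\nu\asymp\xi^2$. In both cases (i) holds and $\nu\asymp\log(1/p)$.

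Let $g_0,g_1$ be the two densities. The restrictions on the parameters make $g_1^2/g_0$ proportional to an exponential or a normal density. Direct integration or Mills' ratio then gives $\E_1[w\one_A]=\int_Ag_1^2/g_0\asymp p^2/G_0(A)$. Finally, $G_0(A)\log^2(1/p)\to0$, so the displayed condition also implies $n_0/n_1\to\infty$ and hence $\kappa\to0$. \qed

\end{document}
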